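# Convergent and Conservative Straight-Through Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Straight-through estimators are usually compared by their bias and variance at a fixed distribution. We ask instead which of them make training converge, and answer this for the generalized straight-through class of Hooper and Shekhovtsov. Consider one categorical variable, an entropy-plus-convex regularizer and an estimator of bounded variance. Either SGD converges almost surely to a limit independent of its initialization, for every loss and regularizer, or it can have arbitrarily many attractors. The estimators of the first kind form an explicit finite-dimensional family, whose only quadratically unbiased member is ZGR (ReinMax). Every quadratically unbiased variance reduction of ZGR therefore loses the guarantee. The minimum variance estimator can even cycle on an ordinary ELBO with a strongly convex loss. Finally, with three or more states, no quadratically unbiased estimator of bounded variance always follows the gradient of a surrogate objective. On distributions with all probabilities at least $\varepsilon$, doing so costs variance of exact order $1/(\varepsilon\log^2(1/\varepsilon))$.

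## 1 INTRODUCTION

Backpropagation through a discrete random variable requires a substitute for a Jacobian that does not exist. Hooper and Shekhovtsov (2026) showed that two axioms describe a large class of such substitutes, the generalized straight-through (GST) estimators. They derived its minimum variance estimators (MVEs) under constraints on the bias for quadratic losses. In their account, the popular ZGR estimator is optimal for a distribution-dependent variance criterion, and can be improved under the more natural total variance.

Bias and variance describe one distribution at a time. Training moves through many distributions, and its outcome depends on how the errors at different points fit together. The regularized objective of one categorical variable is strictly convex in the probabilities, whatever the loss. Any cycle or competing attractor is thus created by the estimator. Which GST estimators never create one?

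We classify these estimators and prove that they are exactly those with a monotone mean field. We then determine how monotonicity combines with two other properties of the true gradient: being conservative, and being exact on quadratic losses. Table 1 summarizes the answer. We also bound the error of the limit reached by ZGR, quantify the cost of these properties in variance, and give explicit failures of MVE.

*Table 1: GST estimators of bounded variance with given properties.*

| Requirement | Estimators | Result |
|---|---|---|
| Globally convergent (equivalently, monotone) | Pairwise estimators | Theorem 1 |
| Monotone and quadratically unbiased | ZGR only | Theorem 2 |
| Monotone and conservative | DARN with a constant baseline | Theorem 2 |
| Conservative and quadratically unbiased | None for three or more states | Theorems 2, 4 |

## 2 BACKGROUND AND RELATED WORK

Let the states $x\in\{1,\dots,K\}$, $K\ge2$, have distinct embeddings $\phi_x\in\mathbb R^d$, which form the columns of $\Phi$. Let $\Delta$ be the open probability simplex and $T=\{u\in\mathbb R^K:\mathbf 1^\top u=0\}$. The distribution of $x$ is $p=\mathrm{softmax}(\eta)$ with $\eta\in T$. Its Jacobian is $V(p)=\mathrm{diag}(p)-pp^\top$, and the mean embedding is $\bar\phi=\Phi p$. We write $v\equiv w$ when $v-w$ is a multiple of $\mathbf 1$. Unmarked norms are Euclidean.

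A loss is a smooth function $\mathcal L:\mathbb R^d\to\mathbb R$. Put $\ell_x=\mathcal L(\phi_x)$ and $a_x=\nabla\mathcal L(\phi_x)$. Every tuple $(a_1,\dots,a_K)$ comes from some compactly supported loss. The objective is
$$\mathcal J(p)=\langle\ell,p\rangle+R(p),\qquad R(p)=\lambda\sum_xp_x\log p_x+R_0(p),\tag{1}$$
where $\lambda>0$ and $R_0:\mathbb R^K\to\mathbb R$ is smooth and convex. The negative ELBO has $\lambda=1$ and linear $R_0$. Quadratic load-balancing and budget penalties are also covered.

**GST Estimators** (Hooper and Shekhovtsov, 2026) estimate $\nabla_\eta\langle\ell,p\rangle$ by $V(p)S(x;p)^\top a_x$ with $x\sim p$. The $d\times K$ matrices $S(x;p)$ satisfy $\mathbb E_x[S(x;p)u]=\Phi u$ for $u\in T$. We identify estimators whose matrices agree on $T$, and assume throughout that $S$ is locally Lipschitz in $p$. The *mean field* and the *total variance* are
$$g_{\mathcal L}(p)=\sum_xp_xS(x;p)^\top a_x,\qquad \mathbb V(p)=\sum_xp_x\|S(x;p)V(p)\|_F^2.\tag{2}$$
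As in that paper, $\mathbb V$ is a second moment. An estimator has *bounded variance* if $\sup_\Delta\mathbb V<\infty$. The true gradient corresponds to $g_{\mathcal L}\equiv\ell$.

**ST, DARN and ZGR** Straight-through (ST) has $Su=\Phi u$. DARN with baseline $c$ (Gregor et al., 2014) has $Su=(\phi_x-c)u_x/p_x$. ZGR (Shekhovtsov, 2023) averages the two with $c=\bar\phi$, and Hooper and Shekhovtsov showed that it equals ReinMax. Its mean field is given by the trapezoid rule (Liu et al., 2023):
$$g_{\mathcal L}(p)\equiv Ap,\qquad A_{yx}=\tfrac12\langle a_x+a_y,\phi_y-\phi_x\rangle.\tag{3}$$

**Minimum Variance Estimators** For each $p$ and $u\in T$, MVE minimizes $\mathbb E_x\|S(x;p)u\|^2$ subject to zero bias on quadratic losses. MVE($\tau$) replaces this constraint by the penalty $\frac\tau2\|\mathcal B\|_F^2$, where $\mathcal B_{ij}$ is the bias on the monomial $z_iz_j$. Both are smooth in $p$ and have variance at most that of ZGR.

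He and Wu (2026) extend the least-norm construction to higher degrees and recover ReinMax from a symmetry principle. They note that MVE does not consistently outperform ReinMax in practice. Wang and Bui (2026) reduce the variance of ReinMax at some cost in bias. The guarantees in these works concern a fixed distribution.

**Training Dynamics** Yin et al. (2019) and Eamaz (2026) analyze straight-through training of networks with deterministic quantizers. Le and Ngo (2026) give a deterministic ST update that is not the gradient of any continuous extension of its objective. We know of no earlier classification of estimators by their dynamics, and of no global convergence theorem for ZGR on general losses.

**Games and Bandits** Entropy regularization is known to stabilize score dynamics and multiplicative updates in zero-sum games (Gao and Pavel, 2017; Cen et al., 2021). We need a result for plain SGD on logits. Our Lyapunov function is related to potentials used for softmax bandits (Walton, 2020; Baudry et al., 2025), and the supermartingale argument follows Robbins and Siegmund (1971).

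## 3 CONVERGENT STRAIGHT-THROUGH

We study SGD with an exactly differentiated regularizer:
$$\eta_{t+1}=\eta_t-\gamma_tG_t,\qquad G_t=V(p_t)\big(S(x_t;p_t)^\top a_{x_t}+\nabla R(p_t)\big),\qquad x_t\sim p_t.\tag{4}$$
The steps $\gamma_t>0$ are deterministic, with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. The iterates remain in $T$.

**Definition 1** (Global Convergence). *An estimator is globally convergent if, for every objective (1), there is $q\in\Delta$ such that $p_t\to q$ almost surely for every initialization and step sequence. For a given objective, $q\in\Delta$ is an attractor if, for every $\delta>0$, we have $\mathbb P(p_t\to q)\ge1-\delta$ whenever $\|p_0-q\|$ and $\sum\gamma_t^2$ are small enough.*

The true gradient satisfies the following three axioms.

**Axiom M** (Monotone). *$\langle g_{\mathcal L}(p)-g_{\mathcal L}(q),p-q\rangle\ge0$ for all losses and all $p,q\in\Delta$.*

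This expresses convexity in $p$ without assuming that the field has a potential.

**Axiom C** (Conservative). *For every loss there is a $C^1$ function $U:\Delta\to\mathbb R$ with $DU(p)u=\langle g_{\mathcal L}(p),u\rangle$ for all $u\in T$.*

This says that the estimator is unbiased for some surrogate objective.

**Axiom Q** (Quadratically unbiased). *$g_{\mathcal L}\equiv\ell$ whenever $\mathcal L$ is a polynomial of degree at most two.*

The classification uses the following family.

**Definition 2** (Pairwise Estimator). *Choose a meeting point $m_{xy}=m_{yx}\in\mathbb R^d$ for each pair of distinct states, and set*
$$S(x;p)u=\sum_{y\ne x}(m_{xy}-\phi_x)\Big(u_y-\frac{p_y}{p_x}u_x\Big).\tag{5}$$

Collecting the coefficient of each $a_x$ shows that its mean field is
$$g_{\mathcal L}(p)\equiv Bp,\qquad B_{yx}=\langle a_x,m_{xy}-\phi_x\rangle+\langle a_y,\phi_y-m_{xy}\rangle,\qquad B_{xx}=0.\tag{6}$$
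The matrix $B$ is antisymmetric. Its entry $B_{yx}$ estimates $\ell_y-\ell_x$ by using the gradient at $x$ up to the meeting point and the gradient at $y$ beyond it. This is exact for linear losses, so (5) is a GST estimator. Midpoints give ZGR, and a common meeting point $c$ gives DARN. Geometrically, the fields (6) are the 1-forms of Whitney (1957).

**Theorem 1** (Dichotomy). *For a GST estimator of bounded variance, the following are equivalent:*

*(a) it is globally convergent;*

*(b) it is monotone;*

*(c) it is a pairwise estimator.*

*If these fail, then for every $n$ and $\lambda>0$ some objective (1) has at least $n$ attractors. If the estimator is also quadratically unbiased, the loss in this objective can be chosen strongly convex.*

The proof is in Appendices A and B, which also show that every pairwise estimator has bounded variance. The variance hypothesis is needed. For $K\ge3$, FouST (Pervez et al., 2020), with $S=\Phi/(Kp_x)$, has a constant mean field but unbounded variance, so it is monotone without being pairwise.

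**Theorem 2** (Two Axioms at a Time). *A GST estimator of bounded variance:*

*(i) satisfies M and Q iff it is ZGR;*

*(ii) satisfies M and C iff it is DARN with a constant baseline;*

*(iii) cannot satisfy both C and Q if $K\ge3$.*

The proof is in Appendix A. No symmetry of the estimator or the embedding is assumed.

**Corollary 1.** *ZGR is the only globally convergent, quadratically unbiased GST estimator of bounded variance. ST and MVE($\tau$), $\tau<\infty$, are not globally convergent. For $K\ge3$, neither are the 1D and one-hot MVEs.*

The first sentence combines the two theorems. The named estimators are checked in Appendix D.

## 4 GUARANTEES AND THEIR COST

### 4.1 The Limit of ZGR

Since $A$ is antisymmetric, training with ZGR is self-play in a symmetric zero-sum game. Its limit is the regularized equilibrium of that game. For the ELBO this is a logit equilibrium (McKelvey and Palfrey, 1995).

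Let $\beta=\max_{x,y}|A_{yx}-(\ell_y-\ell_x)|$. The error bound for the trapezoid rule gives $\beta\le M_3D^3/12$. Here $D$ is the diameter of the embeddings, and $M_3$ bounds the third derivatives of $\mathcal L$ along unit directions on their convex hull.

**Theorem 3.** *With ZGR, SGD converges almost surely to the unique solution $q\in\Delta$ of $Aq+\nabla R(q)\equiv0$, and*
$$\mathcal J(q)-\inf\mathcal J\le\min\{\beta,\ \beta^2/(2\lambda)\}.$$
*If $\gamma_t=\gamma_0(t+1)^{-s}$ with $\frac12<s<1$, then $t^s\|p_t-q\|^2$ is bounded in probability.*

The proof is in Appendix B. The loss need not be convex or nearly quadratic, and no projection is used. The constants in the rate depend on the instance.

### 4.2 The Cost of Monotonicity

For one-hot variables, choosing ZGR over MVE costs less than a factor of two.

**Proposition 1.** *For the one-hot embedding, $\mathbb V^{\rm ZGR}(p)\le(1+\|p\|^2)\,\mathbb V^{\rm MVE}(p)$.*

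The proof is in Appendix D. We claim no such bound for integer embeddings, where Hooper and Shekhovtsov report substantial gains from MVE.

### 4.3 The Cost of a Surrogate Objective

Axioms C and Q become compatible if the variance may grow near the boundary of the simplex. Let $\mathbb V_\varepsilon=\sup\{\mathbb V(p):\min_xp_x\ge\varepsilon\}$.

**Theorem 4.** *Let $K\ge3$. There are $c_1,c_2,\varepsilon_0>0$, depending only on the embedding, such that every GST estimator satisfying C and Q has*
$$\mathbb V_\varepsilon\ge\frac{c_1}{\varepsilon\log^2(1/\varepsilon)}\qquad\text{for all }\varepsilon<\varepsilon_0,$$
*and one such estimator has $\mathbb V_\varepsilon\le c_2/(\varepsilon\log^2(1/\varepsilon))$ for all $\varepsilon<\varepsilon_0$.*

The proof is in Appendix C. Near an edge of the simplex, a low-variance estimator is forced to use the trapezoid rule. Trapezoid differences need not sum to zero around a triangle. Cancelling this sum requires large weights on states that are rarely sampled.

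## 5 EXAMPLES

The many attractors in Theorem 1 use a regularizer built for the purpose. The following exact examples show that MVE also misbehaves on the ordinary ELBO with a uniform prior, that is, with $\lambda=1$ and $R_0=0$.

### 5.1 One-Hot MVE Cycles

**Proposition 2.** *For $K=3$ and the one-hot embedding, there is a strongly convex loss for which the expected MVE dynamics $\dot\eta=-V(p)(g_{\mathcal L}(p)+\log p)$ has exactly one stationary point, and every other trajectory approaches a nonconstant periodic orbit.*

The proof is in Appendix D. On the same problem, ZGR converges from every initialization.

### 5.2 1D MVE Has Several Stationary Points

For 1D MVE, $S(x;p)u$ is affine in $\phi_x$ (Hooper and Shekhovtsov, 2026, Proposition C.3). The mean field therefore depends on the gradients only through their $p$-weighted least-squares fit $a_x\approx\alpha_0+\alpha_1\phi_x$. By Axiom Q, its entries are $\alpha_0\phi_x+\alpha_1\phi_x^2/2$, up to a common constant.

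Take
$$\phi=(-3,-1,1,3),\qquad a=\tfrac{\log2}{6}(-11,61,-61,11),\qquad p=\tfrac1{15}(8,4,2,1).$$
Then $\mathbb E\,a_x=\frac12\log2$ and $\mathrm{Cov}(a_x,\phi_x)=0$. Hence $g_{\mathcal L}(p)\equiv\frac{\log 2}{2}\phi\equiv-\log p$, so $p$ is stationary. Since $a$ is odd, the mirror image $\frac1{15}(1,2,4,8)$ is stationary too. The true objective has only one stationary point.

## 6 CONCLUSION

Global convergence reduces the bounded-variance GST class to a choice of one point for each pair of states. Quadratic unbiasedness then selects ZGR, while the existence of a surrogate objective selects DARN. For three or more states, one cannot have both.

These results concern one variable with free logits. The guarantee cannot extend to all losses of several variables. On $\{\pm1\}^2$, the loss $-\frac s2z_1z_2(z_1^2+z_2^2-2)$ vanishes but has the same gradients as $-sz_1z_2$. Any GST estimator applied to each variable separately therefore follows, in expectation, the regularized objective of the latter loss. That objective has two minimizers when $s>\lambda$.

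We have not classified the estimators that converge for KL regularizers alone, and we have not analyzed adaptive optimizers.

## References

D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? In *NeurIPS*, 2025.

S. Cen, Y. Wei, and Y. Chi. Fast policy extragradient methods for competitive games with entropy regularization. arXiv:2105.15186, 2021.

A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547, 2026.

B. Gao and L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

K. Gregor, I. Danihelka, A. Mnih, C. Blundell, and D. Wierstra. Deep autoregressive networks. In *ICML*, 2014.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

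J. D. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

A. T. Le and V. Ngo. AAC: Admissible-by-architecture differentiable landmark compression for ALT. arXiv:2604.20744, 2026.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

R. McKelvey and T. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10, 1995.

A. Pervez, T. Cohen, and E. Gavves. Low bias low variance gradient estimates for Boolean stochastic networks. In *ICML*, 2020.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

A. Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. In *ICML*, 2023.

N. Walton. A short note on soft-max and policy gradients in bandits problems. arXiv:2007.10297, 2020.

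D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

H. Whitney. *Geometric Integration Theory*. Princeton University Press, 1957.

P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, and J. Xin. Understanding straight-through estimator in training activation quantized neural nets. In *ICLR*, 2019.

## A PROOFS: CLASSIFICATION

The first lemma is a version of the classical fact that infinitesimal isometries are affine.

**Lemma A.1.** *If $g:\Delta\to\mathbb R^K$ satisfies $\langle g(p)-g(q),p-q\rangle=0$ for all $p,q$, then $g(p)\equiv Bp$ for a unique antisymmetric matrix $B$.*

*Proof.* Subtract a multiple of $\mathbf 1$ so that $\langle g(p),p\rangle=0$. The hypothesis becomes $\langle g(p),q\rangle=-\langle g(q),p\rangle$. Letting $q$ range over a basis of $\mathbb R^K$ contained in $\Delta$ shows that $g(p)=Bp$ for some matrix $B$. The same identity gives $B^\top=-B$. For any antisymmetric solution, $Bp$ is the unique representative of $g(p)$ orthogonal to $p$, which proves uniqueness. □

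**Lemma A.2.** *If $x\ne y$ and $a_x=a_y=0$, then*
$$|\langle g_{\mathcal L}(p),e_y-e_x\rangle|\le\max_k\|a_k\|\Big(\frac1{p_x}+\frac1{p_y}\Big)\sqrt{(1-p_x-p_y)\,\mathbb V(p)}.$$

*Proof.* We have $e_y-e_x=V(p)v$ for $v=e_y/p_y-e_x/p_x$. The left side is therefore at most $\sum_{k\ne x,y}p_k\|a_k\|\,\|S(k;p)V(p)\|_F\|v\|$. Apply Cauchy–Schwarz. □

**Lemma A.3.** *For $x\neq y$ and any $a_x,a_y\in\mathbb R^d$, there is a quadratic $Q$ with gradients $a_x,a_y$ at $\phi_x,\phi_y$. Every such $Q$ has $Q(\phi_y)-Q(\phi_x)=A_{yx}$.*

*Proof.* Some symmetric matrix maps the nonzero vector $\phi_y-\phi_x$ to $a_y-a_x$. Take it as the Hessian and adjust the linear term. The second claim holds because the trapezoid rule integrates affine functions exactly. □

*Proof of Theorem 1, (b)⇔(c).* A pairwise estimator is monotone because $B$ in (6) is antisymmetric.

Conversely, apply Axiom M to $\mathcal L$ and $-\mathcal L$. Lemma A.1 gives $g_{\mathcal L}(p)\equiv Bp$. By uniqueness, $B$ is linear in $(a_1,\dots,a_K)$.

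Suppose $a_x=a_y=0$, and let $p\to(e_x+e_y)/2$. Then $\langle Bp,e_y-e_x\rangle\to B_{yx}$. Lemma A.2 and bounded variance force this limit to be zero. Hence, for general gradients, $B_{yx}=\langle a_x,v\rangle+\langle a_y,v'\rangle$ with fixed vectors $v,v'$.

For a linear loss, uniqueness gives $B=\ell\mathbf 1^\top-\mathbf 1\ell^\top$. Thus $v+v'=\phi_y-\phi_x$. Setting $m_{xy}=\phi_x+v$ gives (6), and antisymmetry gives $m_{xy}=m_{yx}$. Since the gradients are arbitrary, the mean fields determine each $S(x;p)$ on $T$. This proves (5). □

*Proof of Theorem 2.* In (i) and (ii) we may restrict to pairwise estimators.

(i) By Lemmas A.1 and A.3, Axiom Q holds iff $B=A$ for all quadratic losses. Now
$$B_{yx}-A_{yx}=\big\langle a_x-a_y,\ m_{xy}-\tfrac12(\phi_x+\phi_y)\big\rangle,$$
and quadratic losses realize every value of $a_x-a_y$. So Q holds iff all meeting points are midpoints.

(ii) The integral of the field (6) along the segment from $p$ to $q$ is $q^\top Bp$. Apply Axiom C to triangles whose vertices tend to $e_x,e_y,e_k$, for distinct $x,y,k$. This gives $B_{yx}+B_{ky}+B_{xk}=0$. The coefficient of $a_x$ in this sum is $m_{xy}-m_{xk}$, so all meeting points coincide. For $K=2$ there is only one meeting point to begin with. Conversely, a common point $c$ gives the constant field $(\langle a_x,\phi_x-c\rangle)_x$, which is conservative.

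(iii) This follows from Theorem 4, proved independently in Appendix C. □

## B PROOFS: CONVERGENCE

Put $F=g_{\mathcal L}+\nabla R$, so that the conditional mean of $G_t$ is $V(p_t)F(p_t)$. For $q\in\Delta$ and $\eta\in T$, define
$$H(\eta)=\sum_yq_ye^{-\eta_y}-K\Big(\prod_yq_y\Big)^{1/K}.$$
By the AM–GM inequality, $H\ge0$, with equality only at $p=q$. The sets $\Omega_M=\{\eta\in T:H\le M\}$ are convex. They are compact because the coordinates of $\eta$ are bounded below and sum to zero. On $\Omega_M$, the function $H$ is smooth and strongly convex, and softmax is bi-Lipschitz. Hence $H$ is comparable to $\|p-q\|^2$ there.

**Lemma B.1.** *Let $\kappa,b,M>0$. Suppose that $\gamma_tb\le1$ for all $t$, and that at every $\eta\in\Omega_M$,*
$$\langle F(p),p-q\rangle\ge\kappa\|p-q\|^2,\qquad |G_y|\le b,\qquad \mathbb E\,G_y^2\le b^2p_y\quad\text{for all }y.$$
*Let $\sigma$ be the exit time from $\Omega_M$. Then*
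$$\mathbb P(\sigma<\infty)\le\Big(H(\eta_0)+b^2\sum_t\gamma_t^2\Big)\Big/M,$$
*and $p_t\to q$ almost surely on $\{\sigma=\infty\}$. For the steps in Theorem 3, $\mathbb E[\|p_t-q\|^21_{\sigma>t}]=O(\gamma_t)$.*

*Proof.* Let $Z=\sum_ye^{\eta_y}\ge K$. Since $e^{-\eta_y}p_y=1/Z$ and $\mathbb E\,G_y=p_y(F_y-\langle F,p\rangle)$,
$$\sum_yq_ye^{-\eta_y}\,\mathbb E\,G_y=-\frac{\langle F(p),p-q\rangle}{Z},\qquad\sum_yq_ye^{-\eta_y}\,\mathbb E\,G_y^2\le b^2.$$
Write $H_t=H(\eta_t)$ and use $e^r\le1+r+r^2$ for $|r|\le1$. As $Z$ is bounded on $\Omega_M$, there is $\mu>0$ such that, for $t<\sigma$,
$$\mathbb E_tH_{t+1}\le(1-\mu\gamma_t)H_t+b^2\gamma_t^2.\tag{7}$$

Thus $Y_t=H_{t\wedge\sigma}+b^2\sum_{j\ge t\wedge\sigma}\gamma_j^2$ is a nonnegative supermartingale. The maximal inequality gives the exit bound. Moreover, $Y_t$ converges almost surely, and $\mu\,\mathbb E\sum_{t<\sigma}\gamma_tH_t\le Y_0$. On $\{\sigma=\infty\}$, the sequence $H_t$ therefore converges. Its limit is zero because $\sum\gamma_t=\infty$.

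Finally, $h_t=\mathbb E[H_t1_{\sigma>t}]$ satisfies $h_{t+1}\le(1-\mu\gamma_t)h_t+b^2\gamma_t^2$. For the stated steps, eventually $\mu\gamma_t\le1$ and $\gamma_{t+1}\ge(1-\mu\gamma_t/2)\gamma_t$. Induction gives $h_t\le C\gamma_t$ for a large enough $C\ge2b^2/\mu$. □

*Proof of Theorem 1, (c)⇒(a).* By Brouwer's theorem, the map $p\mapsto\mathrm{softmax}(-(Bp+\nabla R_0(p))/\lambda)$ on the closed simplex has a fixed point $q$. It lies in $\Delta$ and satisfies $F(q)\equiv0$. Antisymmetry of $B$ and convexity of $R_0$ give
$$\langle F(p),p-q\rangle\ge\lambda\langle\log p-\log q,p-q\rangle\ge\lambda\|p-q\|^2.$$
In particular, $q$ is the only zero of $F$ modulo $\mathbf 1$.

We next bound the noise uniformly in $p$. We have $G_y=\langle a_x,S(x;p)u\rangle+\langle\nabla R(p),u\rangle$ with $u=p_y(e_y-p)$. Here $\|u\|_1\le2p_y$ and $u_x/p_x=\delta_{xy}-p_y$. So (5) gives $\|S(x;p)u\|\le C(p_y+\delta_{xy})$, which also proves bounded variance. The regularizer contributes at most
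$$Cp_y+\lambda p_y\big(\log(1/p_y)+\log K\big)\le C'\sqrt{p_y}.$$
Hence $|G_y|\le C''(\sqrt{p_y}+\delta_{xy})$, and the noise bounds of Lemma B.1 hold with $b$ independent of $M$.

Choose $t_0$ such that $\gamma_tb\le1$ for $t\ge t_0$. The iterate $\eta_{t_0}$ takes finitely many values. Apply the lemma from time $t_0$ and let $M\to\infty$. □

*Proof of Theorem 1, remaining claims.* Suppose that (b) fails. We construct $n$ attractors. Since two attractors contradict (a), this also proves (a)⇒(b).

There are a compactly supported loss and points $p',p'+u\in\Delta$ such that the continuous function $h(t)=\langle g_{\mathcal L}(p'+tu),u\rangle$ has $h(1)<h(0)$. Let $t_1<\dots<t_n$ be the first times at which $h$ reaches $n$ decreasing intermediate levels. Put $q_i=p'+t_iu$. For $r>0$, define
$$\psi_r(p)=\sum_{i=1}^n\sqrt{\|p-q_i\|^2+r^2},\qquad b_i=-g_{\mathcal L}(q_i)-\lambda\log q_i-\nabla\psi_r(q_i).$$

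Since $\|\nabla\psi_r\|\le n$, multiplying $\mathcal L$ by a large constant makes $\langle b_i,u\rangle$ strictly increasing in $i$, for all $r$ at once. Under Axiom Q, also add a large multiple of $\|z\|^2$ to $\mathcal L(z)$. This makes the loss strongly convex and shifts all $\langle b_i,u\rangle$ equally.

Let $\Lambda$ be a Lipschitz constant of $g_{\mathcal L}$ on a neighborhood of each $q_i$. Fix $r$ so small that these neighborhoods contain the $r$-balls around the $q_i$ and that $1/(2r)\ge\Lambda+1$.

Choose affine functions $l_i$ with gradients $b_i$ such that $l_i=l_{i+1}$ at $(q_i+q_{i+1})/2$. Each difference $l_{i+1}-l_i$ increases strictly in direction $u$, so $l_i$ is strictly the largest at $q_i$. Mollifying $\max_il_i$ on a small scale gives a smooth convex function $\chi$ with $\nabla\chi(q_i)=b_i$.

Take $R_0=\psi_r+\chi$. Then $F(q_i)\equiv0$. For $\|p-q_i\|\le r$, keep the $i$-th term of $\psi_r$ and use convexity of the rest of $R$:
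$$\langle F(p),p-q_i\rangle\ge\Big(\frac1{\sqrt{\|p-q_i\|^2+r^2}}-\Lambda\Big)\|p-q_i\|^2\ge\|p-q_i\|^2.$$
Apply Lemma B.1 with $q=q_i$ and $M$ so small that $\Omega_M$ maps into this ball. The noise bounds hold by compactness. Thus each $q_i$ is an attractor. □

*Proof of Theorem 3.* Convergence and uniqueness were proved above. For the rate, choose $M$ to make the exit probability arbitrarily small, and apply Markov's inequality to the last bound of Lemma B.1.

Write $A=\ell\mathbf 1^\top-\mathbf 1\ell^\top+E$, where $E$ is antisymmetric and $|E_{yx}|\le\beta$. Then $\nabla\mathcal J(q)\equiv-Eq$. By convexity of $R_0$ and Pinsker's inequality,
$$\mathcal J(q)-\mathcal J(p)\le(p-q)^\top Eq-\tfrac\lambda2\|p-q\|_1^2.$$
The first term equals $p^\top Eq$, so it is at most $\beta$. It is also at most $\beta\|p-q\|_1$. Maximizing over $\|p-q\|_1$ gives the second bound. □

## C PROOFS: CONSERVATIVE ESTIMATORS

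*Proof of Theorem 4.* **Lower bound.** Take a loss with $a_1=\phi_2-\phi_3$ and all other gradients zero. Then
$$A_{21}+A_{32}+A_{13}=\tfrac12\|\phi_2-\phi_3\|^2.$$
Apply Lemma A.2 to $\mathcal L-Q$, with $Q$ from Lemma A.3. By Axiom Q,
$$|\langle g_{\mathcal L}(p),e_y-e_x\rangle-A_{yx}|\le C\Big(\frac1{p_x}+\frac1{p_y}\Big)\sqrt{(1-p_x-p_y)\,\mathbb V(p)},$$
where $C$ depends only on the embedding.

Let $\varepsilon\le1/(2K)$. Integrate around the triangle with vertices $v_x=\varepsilon\mathbf 1+(1-K\varepsilon)e_x$, $x=1,2,3$. On the side $p=v_x+s(e_y-e_x)$, $0\le s\le1-K\varepsilon$, we have
$$1-p_x-p_y\le K\varepsilon,\qquad\int\Big(\frac1{p_x}+\frac1{p_y}\Big)ds\le2\log(1/\varepsilon).$$
By Axiom C, the integral of the field around the triangle is zero. Therefore
$$\tfrac14\|\phi_2-\phi_3\|^2\le6C\log(1/\varepsilon)\sqrt{K\varepsilon\,\mathbb V_\varepsilon},$$
which is the lower bound.

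**Upper bound.** Define
$$W=\sum_x\frac1{p_x},\qquad h_x=\log(p_xW)>0,\qquad N=\sum_xh_x,\qquad f=h/N\in\Delta.$$
Since $W\ge K^2$ and $\max_xp_x\ge1/K$, we have $N\ge\frac12\log W$. We use the surrogate objective $U(p)=(p-e_1)^\top Af(p)$. For a quadratic loss, $Af\equiv\ell$, so $U(p)=\langle\ell,p\rangle-\ell_1$.

For any $u,v\in\mathbb R^K$,
$$u^\top Av=\sum_x\langle a_x,\omega_x(u,v)\rangle,\qquad\omega_x(u,v)=\tfrac12\sum_y(v_xu_y-v_yu_x)(\phi_y-\phi_x).$$
Set $\Psi_x(p)=\omega_x(p-e_1,f(p))$ and $S(x;p)u=D\Psi_x(p)u/p_x$. The mean field of this estimator is the derivative of $U$. It is therefore a GST estimator satisfying C and Q.

Let $\partial_j=\partial/\partial\eta_j$. From $|\partial_j\log p_x|\le1$ we obtain $|\partial_jh_x|\le2$ and $\|\partial_jf\|_1\le4K/N$. Also $\|\omega_x(u,v)\|\le C(|v_x|\|u\|_1+|u_x|\|v\|_1)$. The product rule gives
$$\|\partial_j\Psi_x\|\le C\Big(p_x+\frac{h_x+1}{N}\Big).$$
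Using $1/p_x=We^{-h_x}$ and $(h+1)^2e^{-h}\le2$ for $h\ge0$, we get
$$\mathbb V(p)=\sum_{x,j}\frac{\|\partial_j\Psi_x\|^2}{p_x}\le C'\Big(1+\frac{W}{\log^2W}\Big).$$
The right side increases for $W\ge9$, and $9\le W\le K/\varepsilon$. This proves the upper bound. □

## D PROOFS: MINIMUM VARIANCE ESTIMATORS

We first describe all quadratically unbiased one-hot estimators. Fix $p$ and $u\in T$, and write $p_x(S(x;p)u)_y=\frac12(\delta_{xy}u_x+J_{xy})$. Unbiasedness on the monomials $z_y$, $z_x^2$ and $z_xz_y$ says exactly that
$$J^\top=-J,\qquad\sum_xJ_{xy}=u_y.$$
With $\mathcal I=\sum_xu_x^2/p_x$, substitution gives
$$4\,\mathbb E_x\|S(x;p)u\|^2=\mathcal I+\sum_{x,y}\frac{J_{xy}^2}{p_x},\qquad\langle g_{\mathcal L}(p),u\rangle=\sum_{x<y}J_{xy}A_{yx}.\tag{8}$$
ZGR has $J_{xy}=p_xu_y-p_yu_x$.

Adding a circulation around the states $1,2,3$ preserves the constraints. MVE must therefore satisfy
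$$\sum_{(x,y)\in\{(1,2),(2,3),(3,1)\}}\Big(\frac1{p_x}+\frac1{p_y}\Big)J_{xy}=0.\tag{9}$$
For $K=3$ this circulation is the only freedom, so (9) characterizes MVE.

*Proof of Proposition 1.* Cauchy–Schwarz gives $\sum_xJ_{xy}^2/p_x\ge u_y^2$. The first quantity in (8) is thus at least $\mathcal I+\|u\|^2$. For ZGR it equals $(1+\|p\|^2)\mathcal I+\|u\|^2$. Sum over the columns $u$ of $V(p)$. □

*Proof of Corollary 1.* A pairwise estimator has unbounded $S$ on $T$. Indeed, label a pair so that $m_{xy}\ne\phi_x$, take $u=e_y-e_x$, and let $p\to e_y$ in (5).

ST has bounded $S$. For MVE($\tau$), the first-order condition gives $S(x;p)u=\Phi u-\tau\mathcal B(\phi_x-\bar\phi)$, where $\mathcal B$ is its bias matrix in direction $u$. Since ST minimizes the variance term, $\|\mathcal B\|_F$ is at most the corresponding norm for ST, which is bounded in $p$. So MVE($\tau$) also has bounded $S$ on $T$. Neither estimator is pairwise.

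It remains to show that the two MVEs differ from ZGR for $K\ge3$. In 1D, take $u_x=p_x(\phi_x-\bar\phi)$. Then $S(x;p)u$ has degree exactly two in $\phi_x$ for ZGR, while it is affine for MVE. In the one-hot case, take $u=e_2-e_1$ and $p_1=p_2\ne p_3$. For ZGR the left side of (9) is $2-2p_3/p_1\ne0$. □

*Proof of Proposition 2.* **The mean field.** Let $w=\mathrm{softmax}(-\eta)$ and $f=(\mathbf 1-w)/2\in\Delta$. For $\{x,y,k\}=\{1,2,3\}$, the weights $1/p_x+1/p_y$ are proportional to $f_k$. The matrix $J_{xy}=f_xu_y-f_yu_x$ is feasible, and it satisfies (9) because $\langle f,f\times u\rangle=0$. By (8), MVE has $g_{\mathcal L}\equiv Af$.

**The loss.** Let $\Gamma$ be antisymmetric with $\Gamma_{12}=\Gamma_{23}=\Gamma_{31}=1$. The cubic $84(z_1-z_2)(z_2-z_3)(z_3-z_1)$ has $a_x=84\Gamma e_x$, hence $A=84\Gamma$. Cut it off smoothly outside a large ball and add $\mu\|z\|^2+\langle b,z\rangle$. For large $\mu$ the resulting loss is strongly convex. Since $\Gamma\mathbf 1=0$ and all embeddings have the same norm,
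$$F\equiv\eta-42\,\Gamma w+b.$$
Choose $b$ so that $q=(4,2,1)/7$ is stationary. At this point $w=(1,2,4)/7$.

**Uniqueness.** Two stationary points satisfy $\eta-\eta'\equiv42\,\Gamma(w-w')$. Pairing with $w-w'$ and using $\eta\equiv-\log w$ gives $\langle\log w-\log w',w-w'\rangle=0$. Hence $w=w'$.

**Instability.** The Jacobian of the flow at $q$ is $-V(q)(I+42\,\Gamma V(w))$ restricted to the plane $T$. Its determinant is positive, because $V(q)$ and $V(w)$ are positive definite on $T$ and $\Gamma$ is antisymmetric on $T$. Since $w_xq_x=4/49$ for every $x$,
$$V(w)V(q)=\tfrac4{49}\big(I-\mathbf 1q^\top-w\mathbf 1^\top+3wq^\top\big).$$
We have $q^\top\Gamma w=-3/49$, so $\mathrm{tr}(\Gamma V(w)V(q))=-36/2401$. Also $\mathrm{tr}\,V(q)=4/7$. The Jacobian matrix has range in $T$, so its trace on $T$ is
$$-\frac47+42\cdot\frac{36}{2401}=\frac{20}{343}>0.$$
Both eigenvalues have positive real part, and the stationary point is a source.

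**Periodic limits.** The field $g_{\mathcal L}$ is bounded and $\log p_y\le\eta_y-\log3$. Hence $F_y-\langle F,p\rangle\le\eta_y+C$, so $\dot\eta_y>0$ whenever $\eta_y<-C$. As the logits sum to zero, every forward trajectory is bounded.

The $\omega$-limit set of a nonstationary trajectory cannot contain a source, so it contains no stationary point. By the Poincaré–Bendixson theorem, a nonempty compact $\omega$-limit set of a smooth planar flow that contains no stationary point is a periodic orbit. □
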